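\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Sharp Deformation Stability Criterion for Deep Convolutional Neural Networks Based on Semi-Discrete Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiatowski and B\"olcskei proved that scattering networks built from arbitrary semi-discrete frames are deformation-stable on $R$-band-limited signals, with a constant proportional to $R$. Getter and Trapasso recently found the optimal power of $R$ for smooth wave-packet frames in the plane. We determine, in every dimension, which frames allow such an improvement. Let $m(\xi)\in\ell^2$ collect the Fourier transforms of the atoms, and let $0<s<\theta\le1$. Consider a network with a low-pass output atom that uses the same frame, with real-valued $m$, in each layer. We show that it is stable with H\"older exponent $\theta$ and constant $R^s$, or equivalently on the Sobolev space $H^s$, if and only if $|m(\xi+\eta)-m(\xi)|\lesssim(1+|\xi|)^{s-\theta}(1+|\eta|)^\theta$. At finite depth the frame is otherwise arbitrary. At infinite depth we ask that the atoms be concentrated on boundedly many octaves. The condition remains sufficient for complex-valued $m$ and for different frames in different layers. Deformations are measured in the Lipschitz norm if $\theta<1$ and in $C^{1,\alpha}$ if $\theta=1$, and we prove that this distinction is necessary.
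\end{abstract}

\section{Introduction}
Features used for classification should change little when the signal is slightly warped. Mallat \cite{Mallat} proved this for scattering networks, which alternate wavelet filtering with the modulus. Wiatowski and B\"olcskei \cite{WB15,WB18} then allowed an arbitrary semi-discrete frame in each layer. Their stability constant is proportional to the bandwidth of the signal. The reason is that their proof uses only the non-expansiveness of the network, so that stability is inherited from the signal class. The same is true of the later results in \cite{GWB,Koller,CL,NTirr}.

A network can be much more stable than its input. This is known for smooth, well-localized wavelets \cite{Mallat,NT} and, by recent work of Getter and Trapasso \cite{GT}, for smooth two-dimensional wave packets such as curvelets. These results concern specific families of filters. For a general frame they give no way of deciding whether the bound in \cite{WB15} can be improved, or by how much.

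\paragraph*{Contributions}
We give a condition on the frames under which the bandwidth $R$ in the main theorem of \cite{WB15} can be replaced by $R^s$, $s<1$, and band-limited signals by Sobolev signals. The condition involves no frequency covering, no dilation structure, and no derivatives of the filters. For networks generated by one frame with real-valued Fourier transforms it is also necessary. This holds for Lipschitz stability and for H\"older stability of every order. It follows, in particular, that the frequency covering does not determine the stability of a network. For smooth frames we prove a finer bound, in which the regularity of the signal multiplies only the Jacobian of the deformation.

\paragraph*{Notation and preparatory material}
We write $\widehat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$, $e_\xi(x)=e^{2\pi i x\cdot\xi}$, and $\br{\xi}=1+|\xi|$. We set $\|f\|_{H^s}=\|\br{\cdot}^s\widehat f\|_2$ and $[f]_t^2=\int|\xi|^{2t}|\widehat f(\xi)|^2d\xi$. The space $H_R$ consists of the $f\in L^2(\Rd)$ with $\widehat f=0$ a.e.\ on $\{|\xi|>R\}$. The norm of $\HH=\ell^2$ is denoted by $|\cdot|$. Norms and seminorms of families of functions are $\ell^2$-sums over the members, and scalar operators act on families member by member. For a bounded function $\mu$, scalar or $\HH$-valued, $\mu(D)$ is the Fourier multiplier with symbol $\mu$. Commutators are $[S,T]=ST-TS$, where a function stands for multiplication by that function. We write $X\lesssim Y$ for $X\le CY$, with $C$ depending only on $d$ and on the fixed parameters of the statement at hand.

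A field $\tau:\Rd\to\Rd$ is \emph{admissible} if it is bounded and its Lipschitz constant, denoted by $\|D\tau\|_\infty$, is at most $1/2$. This includes all bounded fields allowed in \cite{WB15}. Its size is measured by
\[
\eps_0(\tau)=\|\tau\|_\infty+\|D\tau\|_\infty,\qquad
\eps_\alpha(\tau)=\eps_0(\tau)+\sup_{x\ne y}\frac{|D\tau(x)-D\tau(y)|}{|x-y|^\alpha},\quad 0<\alpha\le1.
\]
For a real measurable function $\omega$ we put
\[
F_{\tau,\omega}f(x)=e^{2\pi i\omega(x)}f(x-\tau(x)),\qquad F_\tau=F_{\tau,0}.
\]

\section{The feature extractor of Wiatowski and B\"olcskei}
A \emph{frame collection} $\Psi=(\Psi_n)_{n\ge1}$ provides, for each layer $n$, an output-generating atom $\phi_n$ and countably many further atoms $g_\lambda$, $\lambda\in\Lambda_n$. All atoms lie in $L^1(\Rd)\cap L^2(\Rd)$ and satisfy
\[
A_n\le|\widehat{\phi_n}(\xi)|^2+\sum_{\lambda\in\Lambda_n}|\widehat{g_\lambda}(\xi)|^2\le B_n\quad\text{a.e.}
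\]
with $A_n>0$. As in \cite{WB15}, we assume throughout that $B_n\le1$. The upper bound then holds for every $\xi$, because the finite partial sums are continuous.

For a path $q=(\lambda_1,\dots,\lambda_n)\in\Lambda_1\times\dots\times\Lambda_n$ let
\[
U[q]f=|\cdots||f*g_{\lambda_1}|*g_{\lambda_2}|\cdots*g_{\lambda_n}|.
\]
Let $U_nf$ be the family of these functions, and $U_0f=f$. The feature extractor is
\[
\Phi_\Psi(f)=\{(U_nf)*\phi_{n+1}\}_{n\ge0},
\]
and $|||\cdot|||$ denotes the $\ell^2$-sum of the $L^2$-norms of the features. The \emph{truncation at depth $N$} keeps the features with $n\le N$. The map $\Phi_\Psi$ commutes with translations and is non-expansive \cite{WB15,WB18}. The stability bound of \cite[Theorem 1]{WB15} reads
\begin{equation}\label{WB}
|||\Phi_\Psi(F_{\tau,\omega}f)-\Phi_\Psi(f)|||\le C\big(R\|\tau\|_\infty+\|\omega\|_\infty\big)\|f\|_2,\qquad f\in H_R.
\end{equation}
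More generally, by \eqref{blind} below, every non-expansive map is stable with H\"older exponent $\theta\in(0,1]$ on $H^s$ if $s\ge\theta$. The choice of frames therefore matters only when $s<\theta$.

\section{Frequency response of a frame collection}
We treat the atoms of one layer as a single vector-valued filter.

\begin{definition}
The \emph{frequency response} of the $n$-th layer is
\[
m_n:\Rd\to\HH,\qquad m_n(\xi)=\big(\widehat{\phi_n}(\xi),(\widehat{g_\lambda}(\xi))_{\lambda\in\Lambda_n}\big).
\]
Let $0<s<\theta\le1$. A map $m:\Rd\to\HH$ with $|m|\le1$ is \emph{$(s,\theta)$-regular} with constant $L$ if
\begin{equation}\label{crit}
|m(\xi+\eta)-m(\xi)|\le L\br{\xi}^{s-\theta}\br{\eta}^{\theta}\qquad\text{for all }\xi,\eta\in\Rd.
\end{equation}
\end{definition}

\begin{remark}\label{range}
The left side of \eqref{crit} is at most $2$. Hence, for any fixed $c>0$, it suffices to check \eqref{crit} for $|\xi|\ge1/c$ and $|\eta|\le c|\xi|$. If $\theta=1$, it even suffices to consider $|\eta|\le1$, as one sees by cutting the segment from $\xi$ to $\xi+\eta$ into pieces of length at most $1$. Thus $(s,1)$-regularity means
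\[
\sup_{|\eta|\le1}|m(\xi+\eta)-m(\xi)|=O(|\xi|^{s-1}),\qquad|\xi|\to\infty.
\]
\end{remark}

\begin{definition}
The collection $\Psi$ has \emph{low-pass outputs} if there is $K\ge1$ such that
\begin{equation}\label{low}
|\xi|\,|\widehat{\phi_n}(\xi)|\le K\qquad\text{for all }n,\ \xi.
\end{equation}
It is \emph{scale-localized} if there are $K\ge1$ and numbers $r_\lambda\ge1$ such that
\begin{equation}\label{loc}
\sum_{\lambda\in\Lambda_n}|\widehat{g_\lambda}(\xi)|^2\Big(\Big(\frac{r_\lambda}{|\xi|}\Big)^{d+2}+\Big(\frac{|\xi|}{r_\lambda}\Big)^{2}\Big)\le K\qquad\text{for all }n,\ \xi\ne0.
\end{equation}
\end{definition}

\begin{remark}
Condition \eqref{loc} holds if, for a fixed $Q$, each $\widehat{g_\lambda}$ is supported in an annulus $r_\lambda/Q\le|\xi|\le Qr_\lambda$. The number, shape, overlap, and smoothness of the atoms are then unrestricted. This covers the usual band-limited wavelets, curvelets, shearlets, and ridgelets, real or complex. Band-limitation is not needed. For example, dyadic wavelets with $|\widehat\psi(\xi)|\lesssim\min\{|\xi|^{d/2+2},|\xi|^{-2}\}$ satisfy \eqref{loc}.
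\end{remark}

\section{Main result}
The following theorem shows that \eqref{crit} is the condition for deformation stability in the whole range $0<s<\theta\le1$.

\begin{theorem}\label{main}
Let $d\ge1$ and $0<s<\theta\le1$. Put $\alpha=0$ if $\theta<1$, and fix any $\alpha\in(0,1]$ if $\theta=1$. Let $\Psi$ be a scale-localized frame collection with low-pass outputs. Consider the following statements, in which $\tau$ ranges over the admissible fields with $\eps_\alpha(\tau)<\infty$ and $\omega$ over the bounded real measurable functions.
\begin{enumerate}
\item[(i)] The responses $m_n$ are $(s,\theta)$-regular with a common constant $L$.
\item[(ii)] There is $C$ such that for all $f\in H^s(\Rd)$ and all $\tau,\omega$,
\[
|||\Phi_\Psi(F_{\tau,\omega}f)-\Phi_\Psi(f)|||\le C\big(\eps_\alpha(\tau)^\theta\|f\|_{H^s}+\|\omega\|_\infty\|f\|_2\big).
\]
\item[(iii)] There is $C$ such that for all $R\ge1$, $f\in H_R$, and all $\tau,\omega$,
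\[
|||\Phi_\Psi(F_{\tau,\omega}f)-\Phi_\Psi(f)|||\le C\big(R^s\eps_\alpha(\tau)^\theta+\|\omega\|_\infty\big)\|f\|_2.
\]
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii), with $C$ depending only on $d,s,\theta,\alpha,K,L$. If all layers use the same atoms, their Fourier transforms are real-valued, and $\widehat{\phi_1}(0)\ne0$, then (i), (ii), and (iii) are equivalent.

For the truncation at any depth $N\ge1$, all of this holds without scale localization, with $C$ depending also on $N$.
\end{theorem}

Sufficiency is proved in Appendix \ref{suff}. Real-valued Fourier transforms are also assumed in Mallat's construction \cite{Mallat}. Necessity follows from the next result, proved in Appendix \ref{nec}. It applies to arbitrary frames and uses only the first-order features $\Phi^1(f)=(U_1f)*\phi_2$.

\begin{proposition}\label{necessity}
Let $s,\theta,\alpha$ be as in Theorem \ref{main}, and let $\Psi$ be any frame collection with $\widehat{\phi_2}(0)\ne0$. Suppose that
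\begin{equation}\label{hyp}
|||\Phi^1(F_\tau f)-\Phi^1(f)|||\le CR^s\eps_\alpha(\tau)^\theta\|f\|_2
\end{equation}
for all $R\ge1$, $f\in H_R$, and smooth admissible $\tau$. Then $(|\widehat{g_\lambda}|)_{\lambda\in\Lambda_1}$ is $(s,\theta)$-regular. If the $\widehat{g_\lambda}$ are real-valued, then $(\widehat{g_\lambda})_{\lambda\in\Lambda_1}$ is $(s,\theta)$-regular.
\end{proposition}

The requirement $\alpha>0$ for $\theta=1$ cannot be dropped, as we show in Appendix \ref{corner}.

\begin{proposition}\label{counter}
For all $d\ge1$ and $s\in(0,1)$ there is a Parseval frame of Schwartz atoms whose network satisfies all hypotheses of Theorem \ref{main} and statement (i) with $\theta=1$, but violates (iii) with $\theta=1$ and $\alpha=0$.
\end{proposition}

For smooth frames this obstruction disappears, and the different components of the deformation can be separated. The proof is in Appendix \ref{suff}.

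\begin{theorem}\label{smooth}
Let $0<s<1$. Let $\Psi$ be scale-localized, with all $\widehat{\phi_n}$ supported in $\{|\xi|\le r\}$. Suppose that $m_n\in C^2(\Rd,\HH)$ and
\begin{equation}\label{symbol}
|\partial^\gamma m_n(\xi)|\le L\br{\xi}^{-(1-s)|\gamma|},\qquad|\gamma|=1,2.
\end{equation}
Then, with $C=C(d,s,K,L)$, all $f\in H^s(\Rd)$ and all admissible $\tau$ satisfy
\[
|||\Phi_\Psi(F_{\tau,\omega}f)-\Phi_\Psi(f)|||\le C\big(r\|\tau\|_\infty+\|\omega\|_\infty\big)\|f\|_2+C\|D\tau\|_\infty\|f\|_{H^s}.
\]
If the single feature $f*\phi_1$ is omitted, then $\|\omega\|_\infty$ can be replaced by $\Lip(\omega)$, and $\omega$ may be unbounded.
\end{theorem}

For curvelets with smooth band-limited windows, \eqref{symbol} holds with $s=1/2$. The term $R\|\tau\|_\infty$ in \eqref{WB} then becomes $r\|\tau\|_\infty+\sqrt R\,\|D\tau\|_\infty$ for $R\ge1$.

\section{Relation to earlier results}
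The bound \eqref{WB} corresponds to $s=\theta=1$, where no condition on the frames is needed. Our bounds have a smaller power of $R$, but involve $D\tau$. This cannot be avoided even for wavelets \cite[Theorem 1.1]{NT}. The wavelet results of \cite{Mallat,NT} belong to the limiting regime $s\to0$; we make no claim about $s=0$.

The closest work is that of Getter and Trapasso \cite{GT}. They consider smooth Parseval frames on $\mathbb R^2$ subordinate to a wave-packet covering whose tiles at frequency $2^j$ have width $2^{\beta j}$, $\beta<1$. They prove Lipschitz stability of the infinite-depth network on $H^{1-\beta}$ with respect to $\eps_0(\tau)$ \cite[Corollary 1.4]{GT}. They also show that no H\"older exponent above $s/(1-\beta)$ is possible on $H^s$ \cite[Corollary 1.2]{GT}. The threshold $1-\beta$, and in particular the exponent $1/2$ for curvelets, is theirs. For $0<\beta<1$, Theorem \ref{smooth} replaces the covering by \eqref{loc} and \eqref{symbol}, holds in all dimensions, and removes the Sobolev norm from the term $\|\tau\|_\infty$.

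Theorem \ref{main} replaces the analysis of one family of frames by a necessary and sufficient condition. The central question of \cite{GT} is which frequency geometries support stability. Two examples show that, for general frames, the answer depends on more than geometry.

\begin{enumerate}
\item[a)] \emph{One covering, every threshold.} Fix $\beta\in(0,1)$. Take a radial Parseval frame subordinate to the dyadic annuli. Let $m$ turn from the $j$-th to the $(j+1)$-st unit vector of $\HH$ along a quarter circle, with a fixed smooth profile, across a shell of width comparable to $2^{\beta j}$. Then $|m(\xi+\eta)-m(\xi)|\lesssim\min\{1,|\eta|\br{\xi}^{-\beta}\}$ for $|\eta|\le|\xi|/2$, and the increment across a shell is $\sqrt2$. So (ii) holds exactly when $s\ge\theta(1-\beta)$. The covering is the wavelet covering for every $\beta$.

\item[b)] \emph{Triangular filter banks.} Let $d=1$, and let $\widehat\psi\ge0$ be such that $\widehat\psi^{\,2}$ is the piecewise linear hat function of $|\xi|$ with nodes $1/2,1,2$. Use the wavelets $\widehat\psi(2^{-j}\cdot)$, $j\ge1$, and the $\widehat\phi\ge0$ that completes them to a Parseval frame. The atoms are integrable, since their transforms lie in $H^{3/4}$. From $|\sqrt x-\sqrt y|^2\le|x-y|$ we get $|m(\xi+\eta)-m(\xi)|^2\lesssim|\eta|/\br{\xi}$ for $|\eta|\le|\xi|/2$, and this order is attained at $\xi=2^j$. So (ii) holds exactly when $s\ge\theta-1/2$. This wavelet network has the same Lipschitz threshold as curvelets. For $s<1/2$, however, its optimal H\"older exponent is $s+1/2$ instead of $2s$.
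\end{enumerate}

Several ideas in the proofs come from earlier work. Propagating a commutator through the layers is Mallat's method \cite{Mallat}. Conjugating a multiplier along a path of deformations, and summing over depth by a Sobolev contraction, both appear in \cite{GT}. The contraction there comes from removing a carrier frequency. Our atoms need not have a carrier, and Lemma \ref{contraction} instead tests autocorrelations against a positive band-limited kernel. That device is used for energy decay in \cite[Lemma 2.1]{Getter}; see also \cite{Wald,FG}. The splitting used for $\theta<1$ in Lemma \ref{single} follows the argument by which H\"older functions are shown to be operator H\"older \cite{AP}. Proposition \ref{counter}, and nothing else in this paper, relies on a theorem of Frank \cite{Frank}.

The characterization has limits. For complex-valued Fourier transforms we prove necessity only for their moduli. For different frames in different layers we prove it only for the first layer. We do not know the weakest substitute for \eqref{loc} at infinite depth.

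\appendices
\section{Commutator estimates}\label{comm}
Throughout, $\tau$ is admissible and $F=F_\tau$. For $t\in[0,1]$ the map $G_t(x)=x-t\tau(x)$ is a bijection of $\Rd$, and $G_t$, $G_t^{-1}$ are $2$-Lipschitz. Hence $F_tu=u\circ G_t$ and $F_t^{-1}$ are uniformly bounded on $L^2$ and for the seminorm $[\,\cdot\,]_1$, and they are strongly continuous in $t$ on $L^2$. Put $v_t=\tau\circ G_t^{-1}$. Then
\begin{equation}\label{vt}
\Lip(v_t)\le2\|D\tau\|_\infty,\qquad\eps_\alpha(v_t)\lesssim\eps_\alpha(\tau).
\end{equation}
For $\alpha>0$ the second bound follows from $Dv_t=\big(D\tau(I-tD\tau)^{-1}\big)\circ G_t^{-1}$.

For $u\in H^1$ we have, in $L^2$,
\begin{equation}\label{deriv}
\tfrac{d}{dt}F_tu=-F_t(v_t\cdot\nabla u).
\end{equation}
Indeed, the integrated form of \eqref{deriv} is clear for test functions and extends by density. It follows that
\begin{equation}\label{blind}
\|Fu-u\|_2\lesssim\|\tau\|_\infty^\theta[u]_\theta,\qquad0\le\theta\le1.
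\end{equation}
The cases $\theta=0,1$ are immediate. In general, apply them to the parts of $u$ with frequencies above and below $1/\|\tau\|_\infty$, respectively.

\begin{lemma}\label{flow}
If $T=\mu(D)$ with $\mu$ bounded, and $f\in H^1$, then
\[
\|[T,F]f\|_2\lesssim[f]_1\sup_{t\in[0,1],\,1\le i\le d}\|[T,v_{t,i}]\|.
\]
\end{lemma}
\begin{proof}
Let $u_t=F_t^{-1}Ff$, so that $[u_t]_1\lesssim[f]_1$. The identity $u_{t'}-u_t=-F_{t'}^{-1}(F_{t'}-F_t)u_t$ and \eqref{deriv} give $\frac d{dt}u_t=v_t\cdot\nabla u_t$ in $L^2$. Since $T$ commutes with derivatives, $y(t)=F_tTu_t$ is differentiable, with
\[
y'(t)=F_t\sum_i[T,v_{t,i}]\partial_iu_t.
\]
As $y(0)=TFf$ and $y(1)=FTf$, the mean value inequality gives the claim.
\end{proof}

An operator has \emph{propagation at most $\ell$} if it enlarges supports by at most the distance $\ell$. The next lemma is standard.

\begin{lemma}\label{prop}
Let $T$ be bounded on $L^2$ with propagation at most $\ell$. Let $b$ be bounded and measurable, with $|b(x)-b(y)|\le\delta$ whenever $|x-y|\le\ell$. One of $T$, $b$ may be $\HH$-valued. Then $\|[T,b]\|\lesssim\delta\|T\|$.
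\end{lemma}
\begin{proof}
Tile $\Rd$ by cubes $Q$ of side $\ell$, with centers $x_Q$. On the tripled cube $3Q$ we have $|b-b(x_Q)|\lesssim\delta$. So $[T,b](1_Qu)=[T,b-b(x_Q)](1_Qu)$ is supported in $3Q$ and has norm $\lesssim\delta\|T\|\|1_Qu\|_2$. The cubes $3Q$ have bounded overlap, so we may sum the squares of these bounds.
\end{proof}

Fix an even Schwartz function $\rho$ with $\int\rho=1$ and $\widehat\rho$ supported in the unit ball. Put $\rho_h=h^{-d}\rho(\cdot/h)$ and $\mu_h=\mu*\rho_h$. Then $\mu_h(D)$ has propagation at most $1/h$. Let $a$ be bounded and Lipschitz. By Lemma \ref{prop}, $\|[\mu_h(D),a]\|\to0$ as $h\to\infty$. Applying the same lemma to each difference $\mu_{2^kh}-\mu_{2^{k+1}h}$ and summing, we obtain
\begin{equation}\label{tele}
\|[\mu_h(D),a]\|\lesssim\Lip(a)\sum_{k\ge0}\frac{\|\mu-\mu_{2^kh}\|_\infty}{2^kh}.
\end{equation}

\begin{lemma}\label{single}
Let $\mu:\Rd\to\HH$ be measurable with $|\mu|\le1$, let $\kappa>0$, and let $f\in H_R$.
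\begin{enumerate}
\item[(a)] Let $\theta,\alpha$ be as in Theorem \ref{main}. If $|\mu(\xi+\eta)-\mu(\xi)|\le\kappa\br{\eta}^\theta$ for all $\xi,\eta$, then
\[
\|[\mu(D),F]f\|_2\lesssim\kappa\,(R\,\eps_\alpha(\tau))^\theta\|f\|_2.
\]
\item[(b)] If $\mu$ is $C^2$ with second derivatives bounded by $\kappa^2$, then $\|[\mu(D),a]\|\lesssim\kappa\Lip(a)$ for all bounded Lipschitz $a$, and
\[
\|[\mu(D),F]f\|_2\lesssim\kappa R\|D\tau\|_\infty\|f\|_2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) First let $\theta<1$. Put $\eps=\eps_0(\tau)$ and $h=\max\{1,R\eps\}$. For all $h'\ge1$ we have $\|\mu-\mu_{h'}\|_\infty\lesssim\kappa h'^\theta$. So \eqref{tele} gives $\|[\mu_h(D),a]\|\lesssim\kappa h^{\theta-1}\Lip(a)$. By Lemma \ref{flow} and \eqref{vt},
\[
\|[\mu_h(D),F]f\|_2\lesssim\kappa h^{\theta-1}R\eps\|f\|_2.
\]
The operator $S=(\mu-\mu_h)(D)$ has norm $\lesssim\kappa h^\theta$ and preserves band-limitation. By \eqref{blind},
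\[
\|[S,F]f\|_2=\|S(F-I)f-(F-I)Sf\|_2\lesssim\kappa h^\theta\min\{1,R\eps\}\|f\|_2.
\]
Both right-hand sides are at most $\kappa(R\eps)^\theta\|f\|_2$.

Now let $\theta=1$, and let $a$ be a component of $v_t$. Write $a=\sum_{k\ge0}a_k$, with $a_0=a*\rho_1$ and $a_k=a*(\rho_{2^{-k}}-\rho_{2^{1-k}})$ for $k\ge1$. Taylor's formula, the evenness of $\rho$, and \eqref{vt} give $\|a_k\|_\infty\lesssim2^{-k(1+\alpha)}\eps_\alpha(\tau)$. After conjugation with the Fourier transform, multiplication by $a_k$ has propagation at most $2^k$, and $\mu(D)$ becomes multiplication by $\mu$. Lemma \ref{prop} gives $\|[\mu(D),a_k]\|\lesssim\kappa2^k\|a_k\|_\infty$. Since $\alpha>0$, summation yields $\|[\mu(D),a]\|\lesssim\kappa\,\eps_\alpha(\tau)$. Now apply Lemma \ref{flow}.

(b) Since $\rho$ is even, $\|\mu-\mu_h\|_\infty\lesssim\min\{1,\kappa^2h^2\}$. The sum in \eqref{tele} is therefore $\lesssim\kappa$, uniformly in $h$. Letting $h\to0$ gives the first claim, and Lemma \ref{flow} gives the second.
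\end{proof}

\begin{proposition}\label{global}
Let $m:\Rd\to\HH$ be measurable with $|m|\le1$, and let $W=m(D)$. If $m$ satisfies \eqref{crit}, with $s,\theta,\alpha$ as in Theorem \ref{main}, then
\[
\|[W,F]f\|_2\lesssim\eps_\alpha(\tau)^\theta\|f\|_{H^s}.
\]
If $m$ is $C^2$ and satisfies \eqref{symbol}, then $\|[W,F]f\|_2\lesssim\|D\tau\|_\infty\|f\|_{H^s}$.
\end{proposition}
\begin{proof}
Write $f=\sum_{j\ge0}f_j$, where $\widehat{f_j}$ is the restriction of $\widehat f$ to $\{2^j\le\br{\xi}<2^{j+1}\}$. Choose smooth functions $0\le\chi_j\le1$ that equal $1$ on these sets, are supported where $\br{\xi}$ is comparable to $2^j$, and satisfy $|\partial^\gamma\chi_j|\lesssim2^{-j|\gamma|}$ for $|\gamma|\le2$. Put $Q_j=\chi_j(D)$. Expanding the commutators and using $Q_jf_j=f_j$ and $Q_jW=WQ_j$, one checks that
\begin{equation}\label{ident}
[W,F]f_j=Q_j[Q_jW,F]f_j-W(I+Q_j)[Q_j,F]f_j+[Q_j,F]Wf_j.
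\end{equation}
By Lemma \ref{single}(b) for $\chi_j$, the last two terms have norm $\lesssim\|D\tau\|_\infty\|f_j\|_2$. Since $s>0$, their sum over $j$ has norm $\lesssim\|D\tau\|_\infty\|f\|_{H^s}$. This suffices in both cases, because $\|D\tau\|_\infty\le\|D\tau\|_\infty^\theta$.

The supports of the $\chi_j$ have bounded overlap, so
\[
\Big\|\sum_jQ_j[Q_jW,F]f_j\Big\|_2^2\lesssim\sum_j\|[(\chi_jm)(D),F]f_j\|_2^2.
\]
Assume \eqref{crit}. To bound an increment of $\chi_jm$, we may suppose by symmetry that its base point $\xi$ lies in the support of $\chi_j$. Then
\[
|(\chi_jm)(\xi+\eta)-(\chi_jm)(\xi)|\lesssim2^{j(s-\theta)}\br{\eta}^\theta+\min\{1,2^{-j}|\eta|\}\lesssim2^{j(s-\theta)}\br{\eta}^\theta.
\]
Lemma \ref{single}(a) gives $\|[(\chi_jm)(D),F]f_j\|_2\lesssim2^{js}\eps_\alpha(\tau)^\theta\|f_j\|_2$. Under \eqref{symbol}, the second derivatives of $\chi_jm$ are $\lesssim2^{2j(s-1)}$, and Lemma \ref{single}(b) gives the bound $2^{js}\|D\tau\|_\infty\|f_j\|_2$ instead. Summing the squares completes the proof.
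\end{proof}

\section{Proof of sufficiency in Theorem \ref{main} and of Theorem \ref{smooth}}\label{suff}
For $0<s<1$ we have $[u]_s^2=c_{d,s}\iint|u(x)-u(y)|^2|x-y|^{-d-2s}dx\,dy$. Hence, for $u\in H^s$,
\begin{equation}\label{defect}
\mathcal D(u):=[u]_s^2-[\,|u|\,]_s^2=2c_{d,s}\iint\frac{|u(x)||u(x-z)|-\re u(x)\overline{u(x-z)}}{|z|^{d+2s}}\,dx\,dz,
\end{equation}
and the integrand is non-negative. Therefore $\|U_nf\|_2$ and $[U_nf]_s$ are non-increasing in $n$, and every frame collection satisfies
\begin{equation}\label{mono}
\|U_nf\|_{H^s}\lesssim\|f\|_{H^s}.
\end{equation}
Scale localization makes the decrease geometric.

\begin{lemma}\label{contraction}
If $\Psi$ is scale-localized and $0<s<1$, then $\sum_{n\ge0}\|U_nf\|_{H^s}\le C(d,s,K)\|f\|_{H^s}$.
\end{lemma}
\begin{proof}
Fix a Schwartz function $k\ge0$ with $k\ge1$ on the unit ball and $\widehat k$ supported in the unit ball. A multiple of $|k_0|^2$ will do, where $\widehat{k_0}\ge0$ is a bump supported in $\{|\xi|\le1/8\}$. Let $b,\delta\in(0,1]$, and define $\sigma$ by $2\sigma=d+2-2s$.

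In \eqref{defect} use $|z|^{-d-2s}\gtrsim\delta^{d+2s}k(\delta z)$, and then treat the two terms of the numerator separately. In the first term keep only $|z|\le b$, where
\[
\int|u(x)||u(x-z)|dx\ge\re\langle u,u(\cdot-z)\rangle\ge[u]_0^2-2\pi^2b^2[u]_1^2.
\]
For the second term, Plancherel's theorem gives
\[
\Big|\int k(\delta z)\langle u,u(\cdot-z)\rangle dz\Big|\lesssim\delta^{-d}\int_{|\xi|\le\delta}|\widehat u|^2\le\delta^{2-2s}[u]_{-\sigma}^2.
\]
Thus, with $c,C>0$ depending only on $d$ and $s$,
\begin{equation}\label{gain}
\mathcal D(u)\ge c\,\delta^{d+2s}\Big(b^d\big([u]_0^2-2\pi^2b^2[u]_1^2\big)-C\delta^{2-2s}[u]_{-\sigma}^2\Big).
\end{equation}
By dilation, \eqref{gain} remains true for every $r>0$ if each $[u]_t^2$ on the right is replaced by $r^{2s-2t}[u]_t^2$.

Fix a layer $n$ and $f\in H^s$ with $[f]_s=1$. Put $u_\lambda=f*g_\lambda$ and
\[
X_t=\sum_{\lambda\in\Lambda_n}r_\lambda^{2s-2t}[u_\lambda]_t^2=\int|\xi|^{2s}|\widehat f(\xi)|^2\sum_{\lambda\in\Lambda_n}|\widehat{g_\lambda}(\xi)|^2\Big(\frac{|\xi|}{r_\lambda}\Big)^{2t-2s}d\xi.
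\]
Then $X_s\le1$, and \eqref{loc} gives $X_{-\sigma},X_0,X_1\le1+K$. H\"older's inequality gives $X_s\le X_0^{1-s}X_1^s$.

Suppose that $X_s\ge1/2$. Then $X_0\ge c_1$ for some $c_1=c_1(s,K)>0$. Summing \eqref{gain} with $r=r_\lambda$ yields
\[
\sum_\lambda\mathcal D(u_\lambda)\ge c\,\delta^{d+2s}\Big(b^d\big(c_1-2\pi^2b^2(1+K)\big)-C\delta^{2-2s}(1+K)\Big).
\]
Choosing first $b$ and then $\delta$ small makes the right side at least some $c_*=c_*(d,s,K)\in(0,1/2]$. Therefore
\[
\sum_\lambda[\,|u_\lambda|\,]_s^2=X_s-\sum_\lambda\mathcal D(u_\lambda)\le1-c_*.
\]
This bound is trivial if $X_s<1/2$. By homogeneity and iteration, $[U_nf]_s^2\le(1-c_*)^n[f]_s^2$ for all $f\in H^s$.

Finally, $r_\lambda\ge1$ and \eqref{loc} give $\sum_\lambda|\widehat{g_\lambda}(\xi)|^2\le\min\{1,K|\xi|^{d+2}\}\le K|\xi|^{2s}$. Hence $\|U_{n+1}f\|_2^2\le K[U_nf]_s^2$ decays geometrically as well.
\end{proof}

We now pass the commutator through the network. Let $W_n=m_n(D)$. Let $z_n(f)$ consist of $U_nf$ together with the features $(U_kf)*\phi_{k+1}$, $k<n$. Then $z_{n+1}=V_n(z_n)$, where $V_n$ keeps the features already computed, applies $W_{n+1}$ to the remaining signals, and takes the modulus of the new components indexed by $\Lambda_{n+1}$. The map $V_n$ is non-expansive. Since $F$ commutes with the modulus,
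\[
\|V_n(Fz_n(f))-FV_n(z_n(f))\|_2\le\|[W_{n+1},F]U_nf\|_2.
\]
Consequently
\[
\|z_{n+1}(Ff)-Fz_{n+1}(f)\|_2\le\|z_n(Ff)-Fz_n(f)\|_2+\|[W_{n+1},F]U_nf\|_2.
\]
As $z_0(Ff)=Fz_0(f)$, induction and monotone convergence give
\begin{equation}\label{equi}
|||\Phi_\Psi(Ff)-F\Phi_\Psi(f)|||\le\sum_{n\ge0}\|[W_{n+1},F]U_nf\|_2.
\end{equation}
Non-expansiveness also gives
\begin{equation}\label{phase}
|||\Phi_\Psi(F_{\tau,\omega}f)-\Phi_\Psi(Ff)|||\le\|(e^{2\pi i\omega}-1)Ff\|_2\lesssim\|\omega\|_\infty\|f\|_2.
\end{equation}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
By \eqref{low} and $|\widehat{\phi_n}|\le1$ we have $|\xi|^\theta|\widehat{\phi_n}(\xi)|\le K$. So \eqref{blind} yields
\[
|||F\Phi_\Psi(f)-\Phi_\Psi(f)|||\lesssim\|\tau\|_\infty^\theta\sum_n\|U_nf\|_2.
\]
Together with \eqref{equi} and Proposition \ref{global}, this gives
\[
|||\Phi_\Psi(Ff)-\Phi_\Psi(f)|||\lesssim\eps_\alpha(\tau)^\theta\sum_n\|U_nf\|_{H^s}.
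\]
Lemma \ref{contraction} and \eqref{phase} now give (ii). For the truncation at depth $N$ the sums stop at $n=N$, and \eqref{mono} replaces Lemma \ref{contraction}. Statement (iii) follows because $\|f\|_{H^s}\le(2R)^s\|f\|_2$ for $f\in H_R$, $R\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
By Proposition \ref{global} and Lemma \ref{contraction}, the right side of \eqref{equi} is $\lesssim\|D\tau\|_\infty\|f\|_{H^s}$. All features lie in $H_r$, so \eqref{blind} gives
\[
|||F\Phi_\Psi(f)-\Phi_\Psi(f)|||\lesssim r\|\tau\|_\infty|||\Phi_\Psi(f)|||\le r\|\tau\|_\infty\|f\|_2.
\]
With \eqref{phase}, this proves the first claim. For the second, put $a=e^{2\pi i\omega}$ and $u=Ff$. Since $|a|=1$, Lemma \ref{single}(b) gives
\[
\|U_1(au)-U_1u\|_2\le\|[W_1,a]u\|_2\lesssim\Lip(\omega)\|f\|_2.
\]
The features of order $n\ge1$ depend non-expansively on $U_1$, so this estimate can replace \eqref{phase}.
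\end{proof}

\section{Proof of Proposition \ref{necessity} and of necessity in Theorem \ref{main}}\label{nec}
The idea is that a deformation of size $\br{\eta}/|\xi|$ can turn the two tones $\xi,\xi+\eta$ into the two tones $\xi,\xi-\eta$. We write $\av$ for the mean over $z$ in the unit circle, and $\lambda$ ranges over $\Lambda_1$.

\emph{Step 1: Test signals.} Let $a=1/3$. We use two pairs of trigonometric polynomials:
\begin{align}
p&=1+az,&\tilde p&=1+a\bar z,\label{pair1}\\
p&=(1-az)(1+az)=1-a^2z^2,&\tilde p&=(1-az)(1+a\bar z)=1-a^2+a\bar z-az.\label{pair2}
\end{align}
In both cases $\tilde p=e^{2\pi i\psi(y)}p$ at $z=e^{2\pi iy}$, where $\psi(y)=-\pi^{-1}\arg(1+ae^{2\pi iy})$ is real, smooth, and periodic.

Let $c>0$ be a small constant. Take $|\xi|\ge1/c$ and $0<|\eta|\le c|\xi|$. If $\theta=1$, assume in addition that $|\eta|\le1$. Put
\[
E=|\xi|^{s-\theta}\br{\eta}^\theta,\qquad\tau(x)=-\frac{\xi}{|\xi|^2}\,\psi(\eta\cdot x).
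\]
Then $\tau$ is smooth and admissible, and $\eps_\alpha(\tau)\lesssim\br{\eta}/|\xi|$.

Choose a Schwartz function $w\ge0$ in $H_1$ with $\|w\|_2=1$. For $M\ge1$ let $w_M=M^{-d/2}w(\cdot/M)$ and
\[
f_M=w_M\,e_\xi\,p(e_\eta)\in H_{2|\xi|},\qquad\tilde f_M=w_M\,e_\xi\,\tilde p(e_\eta).
\]
We have $F_\tau e_\xi=e^{2\pi i\psi(\eta\cdot x)}e_\xi$ and $\|F_\tau p(e_\eta)-p(e_\eta)\|_\infty\lesssim|\eta|/|\xi|\le E$. Moreover, $\|F_\tau w_M-w_M\|_2\to0$ as $M\to\infty$, by \eqref{blind}. Hence $\limsup_M\|F_\tau f_M-\tilde f_M\|_2\lesssim E$. Non-expansiveness and \eqref{hyp} give
\begin{equation}\label{close}
\limsup_{M\to\infty}|||\Phi^1(\tilde f_M)-\Phi^1(f_M)|||\lesssim E.
\end{equation}

For $p=\sum_kc_kz^k$ put $p_\lambda=\sum_kc_k\widehat{g_\lambda}(\xi+k\eta)z^k$, and define $\tilde p_\lambda$ likewise. The spectrum of $w_M$ shrinks to the origin and $\widehat{g_\lambda}$ is continuous. So, for fixed $\lambda$,
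\[
\|f_M*g_\lambda-w_Me_\xi\,p_\lambda(e_\eta)\|_2\to0.
\]
The continuity of $\widehat{\phi_2}$ and the Riemann--Lebesgue lemma then give
\[
\langle|f_M*g_\lambda|*\phi_2,w_M\rangle=\widehat{\phi_2}(0)\int w_M^2\,|p_\lambda(e_\eta)|\,dx+o(1)\longrightarrow\widehat{\phi_2}(0)\av|p_\lambda|.
\]
The same holds for $\tilde f_M$ and $\tilde p_\lambda$. By \eqref{close}, the Cauchy--Schwarz inequality, and Fatou's lemma,
\begin{equation}\label{test}
\sum_\lambda\big(\av|p_\lambda|-\av|\tilde p_\lambda|\big)^2\lesssim E^2.
\end{equation}

\emph{Step 2: The moduli.} For $x,y\ge0$ let $J(x,y)=\av|x+yz|$. Let $x>0$ and $\sin t\ne0$. The function $y\mapsto|x+ye^{it}|$ has derivative $\cos t$ at $y=0$, and its second derivative is
\[
\frac{x^2\sin^2t}{|x+ye^{it}|^3}\ge\frac{x^2\sin^2t}{(x+y)^3}.
\]
Integrating in $y$ and averaging in $t$ gives
\[
\partial_yJ(x,y)\ge\frac14\Big(1-\frac{x^2}{(x+y)^2}\Big)\ge\frac{y}{4(x+y)}.
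\]
Since also $J(0,y)=y$, we obtain, with the convention $0/0=0$,
\begin{equation}\label{J}
|J(x,y)-J(x,y')|\ge\frac{|y^2-y'^2|}{8(x+y+y')},\qquad x,y,y'\ge0.
\end{equation}
Put $b_\lambda=|\widehat{g_\lambda}|$. For the pair \eqref{pair1}, rotation invariance of the mean gives
\[
\av|p_\lambda|=J(b_\lambda(\xi),ab_\lambda(\xi+\eta)),\qquad\av|\tilde p_\lambda|=J(b_\lambda(\xi),ab_\lambda(\xi-\eta)).
\]
By \eqref{test} and \eqref{J}, the sequence
\[
\Gamma_\lambda(\xi,\eta)=\frac{|b_\lambda(\xi+\eta)^2-b_\lambda(\xi-\eta)^2|}{b_\lambda(\xi)+b_\lambda(\xi+\eta)+b_\lambda(\xi-\eta)}
\]
has $\ell^2$-norm $\lesssim E$.

It remains to remove the midpoint value from the denominator. Let
\[
\Delta_\lambda(\eta)=|b_\lambda(\xi+\eta)-b_\lambda(\xi)|,\qquad S=b_\lambda(\xi+\eta)+b_\lambda(\xi)\ge\Delta_\lambda(\eta).
\]
Since $b_\lambda(\xi+\eta/2)\le S+\Delta_\lambda(\eta/2)$,
\[
\Gamma_\lambda\big(\xi+\tfrac\eta2,\tfrac\eta2\big)\ge\frac{S\,\Delta_\lambda(\eta)}{2S+\Delta_\lambda(\eta/2)}.
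\]
If $\Delta_\lambda(\eta/2)\le2\Delta_\lambda(\eta)$, the right side is at least $\Delta_\lambda(\eta)/4$. So in all cases
\[
\Delta_\lambda(\eta)\le4\,\Gamma_\lambda\big(\xi+\tfrac\eta2,\tfrac\eta2\big)+\tfrac12\Delta_\lambda(\eta/2).
\]
Restrict $(\xi,\eta)$ to the range of Step 1 with $c/2$ in place of $c$. Then Step 1 applies to all pairs $(\xi+2^{-k}\eta,2^{-k}\eta)$, $k\ge1$, and gives bounds $\lesssim E$ uniformly in $k$. Take $\ell^2$-norms in the last inequality and iterate. As $\|\Delta(\cdot)\|_{\ell^2}\le2$, we get
\[
\|\Delta(\eta)\|_{\ell^2}\lesssim\sum_{k\ge0}2^{-k}E\lesssim E.
\]
By Remark \ref{range}, $(b_\lambda)_\lambda$ is $(s,\theta)$-regular.

\emph{Step 3: The signs.} Suppose that the $\widehat{g_\lambda}$ are real-valued. Fix $\lambda$ and put
\[
y_k=\widehat{g_\lambda}(\xi+k\eta),\qquad\delta_\lambda=\big||y_1|-|y_0|\big|+\big||y_{-1}|-|y_0|\big|.
\]
By Step 2, $\|(\delta_\lambda)_\lambda\|_{\ell^2}\lesssim E$. If $y_1y_{-1}\ge0$, then $|y_1-y_{-1}|\le\delta_\lambda$.

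If $y_1y_{-1}<0$, we use the pair \eqref{pair2}. On the one hand, $\av|p_\lambda|\ge|\av p_\lambda|=|y_0|$. On the other hand,
\[
\tilde p_\lambda=(1-a^2)y_0+a(y_{-1}\bar z-y_1z)
\]
differs by at most $a\delta_\lambda$ from one of the two functions $(1-a^2)y_0\pm2a|y_0|\re z$. These do not change sign, because $2a\le1-a^2$. Hence $\av|\tilde p_\lambda|\le(1-a^2)|y_0|+a\delta_\lambda$, and therefore
\[
a^2|y_0|\le\big|\av|p_\lambda|-\av|\tilde p_\lambda|\big|+a\delta_\lambda.
\]
Since $|y_1-y_{-1}|\le2|y_0|+\delta_\lambda$, we have in both cases
\[
|y_1-y_{-1}|\le18\,\big|\av|p_\lambda|-\av|\tilde p_\lambda|\big|+7\delta_\lambda.
\]
By \eqref{test}, $\sum_\lambda|\widehat{g_\lambda}(\xi+\eta)-\widehat{g_\lambda}(\xi-\eta)|^2\lesssim E^2$. Taking $\xi$ to be the midpoint of two given frequencies and using Remark \ref{range} proves Proposition \ref{necessity}. \hfill$\square$

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
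Statement (iii), for the full network or for a truncation at depth $N\ge1$, implies \eqref{hyp}. So $(\widehat{g_\lambda})_{\lambda\in\Lambda_1}$ is $(s,\theta)$-regular. For $|\xi|\ge2$ and $|\eta|\le|\xi|/2$, condition \eqref{low} gives
\[
|\widehat{\phi_1}(\xi+\eta)-\widehat{\phi_1}(\xi)|\lesssim|\xi|^{-1}\le|\xi|^{s-\theta}.
\]
Hence $m_1$ is $(s,\theta)$-regular, and $m_n=m_1$ for all $n$. This completes the proof of Theorem \ref{main}.
\end{proof}

\section{Proof of Proposition \ref{counter}}\label{corner}
We use the following result of Frank \cite[Theorem 5 and Remark 21]{Frank}: \emph{there are real Lipschitz functions $a,p$ on $\mathbb R$ such that the commutator form $\langle au,p(D)v\rangle-\langle p(D)u,av\rangle$, defined for Schwartz functions $u,v$, has no bounded extension to $L^2(\mathbb R)$.}

By normalization and polarization, for each $n\in\mathbb N$ there are real $1$-Lipschitz functions $a,p$ and a Schwartz function $w$ with
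\begin{equation}\label{big}
\|w\|_2=1,\qquad|\im\langle aw,p(D)w\rangle|>n.
\end{equation}
By truncation, mollification, and dominated convergence, we may take $a$ and $p$ bounded and smooth. By density we may then take $\widehat w\in C_c^\infty$. These functions depend on $n$.

Choose non-negative $\widehat\phi,\widehat\psi\in C_c^\infty(\Rd)$ with $\widehat\phi^{\,2}+\sum_{j\ge1}\widehat\psi(2^{-j}\cdot)^2=1$, where $\widehat\psi$ is supported in $\{1/2\le|\xi|\le2\}$ and equals $1$ near the unit sphere. In every layer use the output-generating atom $\phi$ and the atoms
\[
\widehat{g_{j,\pm}}(\xi)=\widehat\psi(2^{-j}\xi)\sqrt{\tfrac12\pm P_j(\xi_1)},\qquad j\ge1,
\]
where the $P_j$ are real and smooth, with $|P_j|\le1/4$ and $|P_j'|\le2^{j(s-1)}$. Any such choice gives a Parseval frame of Schwartz atoms that satisfies the hypotheses of Theorem \ref{main}. Moreover $|\nabla m(\xi)|\lesssim\br{\xi}^{s-1}$, so (i) holds with $\theta=1$.

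To each $n$ we assign an index $j=j_n>j_{n-1}$, as large as required below. With $a,p,w$ as in \eqref{big}, put
\[
\delta=\frac1{4\|p\|_\infty},\qquad h=\delta\,2^{j(1-s)},\qquad P_j(t)=\delta\,p\Big(\frac{t-2^j}{h}\Big).
\]
All other $P_j$ are zero. Define
\[
f(x)=e^{2\pi i2^jx_1}h^{d/2}\prod_{k=1}^dw(hx_k),\qquad\sigma(x)=\big(h^{-1}a(hx_1),0,\dots,0\big).
\]
Then $\|f\|_2=1$. As $j\to\infty$, we have $h\to\infty$ and $2^{-j}h\to0$. So for large $j$ we have $\eps_0(\sigma)\le2$, $f\in H_{2^{j+1}}$, and $\widehat\psi(2^{-j}\cdot)=1$ on the spectrum of $f$.

Let $\nu(t)=\|(F_{t\sigma}f)*g_{j,+}\|_2$, so that $1/2\le\nu(0)\le1$. The function $\sigma_1\partial_1f$ differs from $2\pi i2^j\sigma_1f$ by a function of norm at most $\|a\|_\infty\|w'\|_2$, and $\langle\sigma_1f,f\rangle$ is real. Therefore
\[
(\nu^2)'(0)=-2\re\big\langle\sigma_1\partial_1f,\big(\tfrac12+P_j(D_1)\big)f\big\rangle=4\pi\,2^{js}\im\langle aw,p(D)w\rangle+O(1),
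\]
where $P_j(D_1)$ acts in the first variable and the error is bounded independently of $j$. For large $j$, \eqref{big} thus gives $|\nu'(0)|\ge n2^{js}$.

The frame is Parseval, and $\|U_ku\|_2\to0$ for $u\in H^s$ by Lemma \ref{contraction}. Hence $|||\Phi_\Psi(u)|||=\|u\|_2$ for $u\in H^s$. In particular, the features of $F_{t\sigma}f$ along the paths that start with $(j,+)$ have total norm $\nu(t)$. It follows that
\[
|||\Phi_\Psi(F_{t\sigma}f)-\Phi_\Psi(f)|||\ge|\nu(t)-\nu(0)|.
\]
Suppose that (iii) held with $\theta=1$ and $\alpha=0$. Dividing by $t$ and letting $t\downarrow0$ would give $n2^{js}\le2C\,2^{(j+1)s}$, and hence $n\le4C$ for every $n$. This is impossible. \hfill$\square$

\end{document}
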